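\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Reusing an Accurate Expert's Answers in Time-varying Gaussian Process
Bandits: sharp side-query thresholds for finite-dimensional trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reusing Expert Answers in Time-varying Gaussian Process Bandits}
\institute{}
\maketitle

\begin{abstract}
We consider a time-varying reward in the Reproducing Kernel Hilbert Space of
the squared exponential kernel on a convex body in $\R^d$, together with an
expert who reports its current value at previously played points. Mauduit,
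Berthier and Simonetto use $\bigO(\log^d T)$ such side queries per round, and
suggest saving some by reusing old answers. We determine how many can be saved.

Suppose that the expert answers exactly, before each action. Suppose also that
the rewards are fixed in advance and form an unknown set, visited in any order,
with covering numbers $\bigO(r^{-m})$ at scale $r$. Let
$\ell=\log T/\log\log T$ and $0<\alpha<1$. If $\alpha<1/m$, expected dynamic
regret $T^{1-\alpha}$ takes $\Theta(\ell^{d/(d+1)})$ queries per round, which is
sub-logarithmic in every fixed dimension. If $\alpha>1/m$, it takes
$(1+o(1))(2\alpha\ell)^d/d!$ queries, a number attained without any reuse.
No-regret alone takes exactly $\lfloor m\rfloor+1$ queries. The results extend
to polynomially small expert noise. With noise of fixed variance,
polylogarithmically many queries leave a regret of $T^{1-o(1)}$.

\keywords{Gaussian Processes \and Bandit feedback \and Side queries \and
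Lower bounds \and Time-varying optimization.}
\end{abstract}

\section{Introduction}

A learner faces rewards $f_1,\dots,f_T:\Dset\to\R$, fixed before the game
starts, on a compact convex set $\Dset\subset\R^d$ with non-empty interior. In
round $t$ it plays $x_t\in\Dset$ and sees $f_t(x_t)$ corrupted by independent
$\mathcal N(0,\sigma^2)$ noise. Its loss is the dynamic regret
\begin{equation}
R_T=\sum_{t=1}^T\gap(f_t,x_t),\qquad \gap(f,x):=\max_{\Dset}f-f(x).
\end{equation}
If the reward can move by a constant in each round, this feedback does not allow
no-regret, that is, $\E R_T=o(T)$. Mauduit, Berthier and Simonetto~\cite{MBS}
therefore add an expert, who can be asked for the current reward at points
played earlier. Their algorithm SparQ-GP-UCB asks $\bigO(\log^dT)$ side queries
per round. They close by proposing to lower this number by keeping past answers
and using them again. Our subject is how far that proposal can go.

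We keep the two assumptions of~\cite{MBS} and the kernel of their theorems,
$k(x,x')=\exp(-|x-x'|^2/2)$. Other length scales and amplitudes are absorbed in
$\Dset$ and in the constant $B$ below. We write $\|\cdot\|_k$ for the norm of the
Reproducing Kernel Hilbert Space (RKHS) and $\|\cdot\|_\infty$ for the supremum
norm on $\Dset$, so that $\|f\|_\infty\le\|f\|_k$.

\begin{assumption}\label{as.1}
$\|f_t\|_k\le B$ for all $t$.
\end{assumption}
\begin{assumption}\label{as.2}
$\|f_{t+1}-f_t\|_\infty\le1$ for all $t<T$.
\end{assumption}

An old answer is useful when the environment comes back near an old state. To
measure this, let $N(r)$ be the least number of closed $\|\cdot\|_\infty$-balls
of radius $r$ that cover the trajectory $\{f_1,\dots,f_T\}$. Fix $A>0$ and a
dimension $m\in(0,\infty]$.

\begin{assumption}\label{as.3}
$N(r)\le(A/r)^m$ for $0<r\le A$. For $m=\infty$ nothing is assumed.
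\end{assumption}

The learner does not know the trajectory, and Assumption~\ref{as.3} says nothing
about the order of its elements. It holds, for a suitable $A$, if $f_t$ is an
unknown Lipschitz function of a hidden state in $[0,1]^m$. The synthetic
benchmark of~\cite{MBS} depends on time only through $\sin(0.1t)$, and has
$m=1$. The case $m=\infty$ is the full class of~\cite{MBS}. Throughout,
\[
\ell:=\frac{\log T}{\log\log T}.
\]

\subsection{Related work}

Under bandit feedback alone, sublinear dynamic regret requires a sublinear
variation budget. Besbes and coauthors~\cite{BGZ} show this for finitely many
arms, and kernel lower bounds are given in~\cite{CS,IT}. Side queries are
introduced in~\cite{MBS}, where a regret of $\tilde\bigO(\sqrt T)$ is stated for
an expert whose noise has fixed variance. Section~\ref{sec:expert} explains why
that rate needs a more accurate expert. The sequel~\cite{MBS2} lowers the average
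number of queries and gives a lower bound on their total. It models the drift
as independent centered perturbations, which is different from the arbitrary
sequences considered here.

For a static reward with noisy feedback, $\ell^d$ is the effective dimension of
the squared exponential kernel. It appears in the lower bounds of
Iwazaki~\cite{Iwa} on the sphere and of Ma and Scarlett~\cite{MS} on the cube,
and in the estimates of Janz and coauthors~\cite{JAT}. Xu and
coauthors~\cite{Xu} give lower bounds for deterministic algorithms with exact
evaluations. The order $\ell^d$ of our largest threshold is therefore expected.
To our knowledge the order $\ell^{d/(d+1)}$ has not appeared before.

Learning in an environment that returns to earlier states is studied by Bousquet
and Warmuth~\cite{BW} and, recently, by Gafni and coauthors~\cite{GIZ}. Jin and
coauthors~\cite{Jin} use probed rewards as a context that reveals a hidden Markov
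state, with finitely many arms and states. Our algorithm uses the same idea,
together with the covering analysis of nearest neighbors of Kulkarni and
Posner~\cite{KP}. The question here is how many probes this takes.

It is known that finitely many exact values identify a member of a
finite-dimensional family of analytic functions. Sontag~\cite{Son} needs $2m+1$
values for an analytic parametrization. Friz and Robinson~\cite{FR} and Kukavica
and Robinson~\cite{KR} need a multiple of the box-counting dimension. For generic
linear measurements, more than $m$ suffice to identify almost every
member~\cite{BGS}. These results concern injectivity, and our no-regret
threshold is their counterpart for bandits. A polynomial regret rate needs
stability as well, and we show that no bounded number of values then suffices.
Stable identification by point values is close to the robust hitting sets of
Forbes and Shpilka~\cite{FS}, which also rest on anti-concentration of
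polynomials.

\subsection{Contributions}

The following statements are for an exact expert who answers before each action.
Section~\ref{sec:main} gives the dependence on the expert's noise.

\begin{itemize}
\item We prove that with $o(\ell^{d/(d+1)})$ queries per round, even on average,
every randomized adaptive policy has worst-case regret $T^{1-o(1)}$. This holds
for every $m>0$, however small.

\item We show that this threshold is sharp. For any $\alpha<\min\{1,1/m\}$, an
algorithm that reuses past answers attains regret $T^{1-\alpha}$ with
$\bigO(\ell^{d/(d+1)})$ queries per round. The main tool is a small-ball
inequality for polynomials on a jittered grid.

\item We find the exact regret exponent above the threshold. It stays constant
until the budget reaches order $\ell^d$. In particular, regret $\sqrt T$ takes
$\Theta(\ell^{d/(d+1)})$ queries if $m<2$, and $(1+o(1))\ell^d/d!$ if $m>2$.

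\item We prove that a fixed number $Q$ of queries per round allows no-regret if
and only if $Q>m$.
\end{itemize}

\section{Problem setting}

\subsection{Side queries}\label{sec:model}

In round $t$, before playing, the learner asks at most $Q$ queries, chosen
adaptively among $x_1,\dots,x_{t-1}$. The answer at $z$ is $f_t(z)$ plus
independent $\mathcal N(0,\bar\sigma^2)$ noise. Policies may be randomized and
know $T$. Let $R_T^\star(Q)$ be the infimum over policies of the largest value of
$\E R_T$ under Assumptions~\ref{as.1}--\ref{as.3}. We often write
$\bar\sigma=T^{-s}$, where $s=\infty$ denotes an exact expert.

Our lower bounds draw $f_1,\dots,f_T$ independently from a prior, in such a way
that every realization satisfies the assumptions. The past is then independent
of $f_t$. We can thus allow a \emph{strong learner}, which queries anywhere in
$\Dset$ and is told the whole of $f_t$ after playing $x_t$.

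Positive constants $c,C$ may change from line to line. They depend on
$\Dset,A,B,m$ and on the fixed parameters of a statement, but not on $T$. All
limits are for $T\to\infty$.

\subsection{Polynomials and jittered grids}

After a translation, $\Dset$ contains a cube $I=[0,c_0]^d$. Let $\Pol_n$ be the
space of real polynomials of total degree at most $n$, and
$M_n=\binom{n+d}{d}$ its dimension. Put $g(x)=e^{-|x|^2/2}$ and
$V_n=\{gp:p\in\Pol_n\}$. We write $\|p\|_I=\max_I|p|$, and $|p|_1$ for the sum
of the absolute values of the coefficients. Note that
$|pp'|_1\le|p|_1|p'|_1$. The following standard facts are proved in
Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $n\ge1$, $M=M_n$ and $\epsilon_n=B(\max_\Dset|x|)^{n+1}/\sqrt{(n+1)!}$.
\begin{enumerate}
\item[(i)] For $p\in\Pol_n$, the quantities $|p|_1$, $\|p\|_I$ and
$\|gp\|_\infty$ agree up to factors $C^n$, and $\|gp\|_k\le\sqrt{n!}\,|p|_1$.
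\item[(ii)] If $\|f\|_k\le B$, there is $f^{(n)}\in V_n$ with
$\|f-f^{(n)}\|_\infty\le\epsilon_n$.
\item[(iii)] There are $u_1,\dots,u_M\in\Dset$ and
$\varphi_1,\dots,\varphi_M\in V_n$ with $\|\varphi_i\|_\infty\le1$, such that
$v=\sum_iv(u_i)\varphi_i$ for all $v\in V_n$. If $\|f\|_k\le B$ and
$\max_i|b_i-f(u_i)|\le\eta$, any maximizer $x$ of $\sum_ib_i\varphi_i$ has
$\gap(f,x)\le4M(\epsilon_n+\eta)$.
\end{enumerate}
\end{lemma}

By Stirling's formula, if $n=(2a+o(1))\ell$ with $a>0$ fixed, then
\begin{equation}\label{eq:stirling}
\sqrt{n!}=T^{a+o(1)},\qquad \epsilon_n=T^{-a+o(1)},\qquad C^nM_n=T^{o(1)}.
\end{equation}

A \emph{jittered grid of order $L$} is obtained by cutting $I$ into $L^d$ equal
cubes and drawing one uniform point in each, independently. When $L\ll n$, many
polynomials of degree $n$ vanish on such a grid. A polynomial chosen beforehand,
however, is very unlikely to be small on it.

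\begin{proposition}\label{prop:ball}
There are $c_d,C_d>0$, depending only on $d$, with the following property. Let
$Z$ be a jittered grid of order $L$, with $1\le L\le n$. For all non-zero
$p\in\Pol_n$ and all $\lambda\ge C_dn$,
\[
\Prob\Big(\max_Z|p|\le e^{-\lambda}\|p\|_I\Big)
\le\exp\Big(-c_d\,\frac{\lambda L^{d+1}}{n}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ball}. Applying the Remez inequality to each
point separately gives at best $L^d$ in the exponent. The additional factor $L$
arises because, in half of the small cubes, $p$ behaves like a polynomial of
degree $\bigO(n/L)$. This factor is the source of the exponent $d/(d+1)$.

\section{ReuseQ Algorithm}

The algorithm has one parameter $\theta\in(0,1]$. It sets
\[
n=\lceil3\ell\rceil,\qquad M=M_n,\qquad
L=\big\lceil(3n/(c_d\theta))^{1/(d+1)}\big\rceil,
\]
draws a jittered grid $Z$ of order $L$, and takes $u_i,\varphi_i$ from
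Lemma~\ref{lem:poly}. It begins by playing each of these $t_0=L^d+M$ points, so
that they can be queried later. Each subsequent round has three steps.

{\bf First}, it queries the grid $Z$. The answers are too few to reconstruct
$f_t$, and serve only to recognize similar rounds.

{\bf Second}, it queries one random interpolation point and stores the answer.

{\bf Third}, for each interpolation point it retrieves the stored answer from the
most similar round, and it maximizes the resulting interpolant.

\begin{algorithm}[H]
\caption{ReuseQ}\label{alg}
\begin{algorithmic}[1]
\State In rounds $1,\dots,t_0$, play the points of $Z$ and $u_1,\dots,u_M$
\For{$t=t_0+1,\dots,T$}
\State Query the points of $Z$; call the vector of answers $a_t$
\State Draw $i_t$ uniformly in $\{1,\dots,M\}$ and query $u_{i_t}$; call the answer $b_t$
\For{$i=1,\dots,M$}
\State Among $\tau\in(t_0,t]$ with $i_\tau=i$, take one minimizing $|a_\tau-a_t|_\infty$
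\State Set $\hat b_i=b_\tau$, or $\hat b_i=0$ if there is no such $\tau$
\EndFor
\State Play a maximizer $x_t$ of $\sum_i\hat b_i\varphi_i$ over $\Dset$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main results}\label{sec:main}

Our first result bounds the regret of ReuseQ by the covering numbers of the actual
trajectory. The algorithm does not need to know them.

\begin{theorem}[Regret bound for ReuseQ]\label{thm:upper}
Fix $\theta\in(0,1]$. ReuseQ asks $L^d+1=\bigO((\ell/\theta)^{d/(d+1)})$ queries
per round. Uniformly over $\bar\sigma\ge0$ and over sequences satisfying
Assumption~\ref{as.1},
\[
\E R_T\le T^{\theta+o(1)}\Big(1+\bar\sigma T+\int_0^BN(r)\,dr\Big).
\]
Under Assumption~\ref{as.3}, the integral is $\bigO(T^{1-1/m}+\log T)$.
\end{theorem}

To compare this with a variation budget, let $W_T$ be the minimum of
$\sum_t\|f_{\pi(t+1)}-f_{\pi(t)}\|_\infty$ over all reorderings $\pi$ of the
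rounds. Then $N(r)\le\min\{T,1+W_T/r\}$, so with an exact expert
$\E R_T\le T^{\theta+o(1)}(1+W_T)$. The learner pays for the variation in the
most favorable order, which may be bounded while the true variation is linear.

The next theorem shows that the order of the number of queries cannot be lowered.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $m\in(0,\infty)$. There is $C$ such that, for all large $T$, all
$\bar\sigma\ge0$ and all integers $1\le Q\le\ell^{d/(d+1)}$,
\[
R_T^\star(Q)\ge T\exp\Big(-C\sqrt{Q^{1+1/d}\,\log T\,\log\log T}\Big).
\]
In particular, $R_T^\star(Q)=T^{1-o(1)}$ if $Q=o(\ell^{d/(d+1)})$. The bound also
holds for strong learners that are only required to ask at most $QT$ queries in
total, in expectation.
\end{theorem}

Above this threshold we can identify the exponent of the minimax regret.

\begin{theorem}[Minimax exponent]\label{thm:exponent}
Fix $m\in(0,\infty]$ and $s\in[0,\infty]$, and let $\bar\sigma=T^{-s}$. Suppose
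that $Q=T^{o(1)}$, $Q/\ell^{d/(d+1)}\to\infty$ and $Q/\ell^d\to q\in[0,\infty]$.
Then $R_T^\star(Q)=T^{1-\alpha^\star+o(1)}$, where
\[
\alpha^\star=\min\Big\{1,\ s,\ \max\Big\{\frac1m,\ \frac{(d!\,q)^{1/d}}2\Big\}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\alpha<1$ and let $\bar\sigma=T^{-s}$ with $s>\alpha$. The least $Q$ for
which $R_T^\star(Q)\le T^{1-\alpha}$ is
\[
\Theta\big(\ell^{d/(d+1)}\big)\quad\text{if }\alpha<1/m,\qquad\qquad
(1+o(1))\,\frac{(2\alpha\ell)^d}{d!}\quad\text{if }\alpha>1/m.
\]
\end{corollary}

\begin{proof}
In the first case, use Theorem~\ref{thm:upper} with
$\theta<\min\{1,s,1/m\}-\alpha$, and Theorem~\ref{thm:lower} with
$Q=\lfloor c\,\ell^{d/(d+1)}\rfloor$ for a small $c$. In the second, use
Theorem~\ref{thm:exponent} with $q$ on either side of $(2\alpha)^d/d!$. \qed
\end{proof}

In the second case the upper bound is attained by interpolating fresh answers in
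every round. Reuse then does not even improve the leading constant. Finally, if
no rate is required, a bounded number of queries is enough.

\begin{theorem}[No-regret threshold]\label{thm:noregret}
Fix $m\in(0,\infty)$ and an integer $Q\ge0$, and let $\bar\sigma=T^{-s}$ with
$s>0$. Then $R_T^\star(Q)=o(T)$ if $Q>m$, and $R_T^\star(Q)=\Omega(T)$ if
$Q\le m$.
\end{theorem}

\subsection{Accuracy and timing of the expert}\label{sec:expert}

Our expert differs from that of~\cite{MBS} in two ways: its noise decreases with
the horizon, and it answers before the action. A standard two-point argument
shows that a rate $T^{1-\alpha}$ with polylogarithmic $Q$ needs both.

\begin{proposition}\label{prop:noise}
For every $m$ and $Q\ge1$, every strong learner has worst-case expected regret
at least $cT\min\{1,\bar\sigma/\sqrt Q\}$. For $Q=0$ it is at least $cT$.
Moreover, $R_T^\star(Q)\ge c$ for all $Q$.
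\end{proposition}

\begin{proof}
Let $f_t=\pm\kappa g$ with independent uniform signs, where
$\kappa\le\kappa_0:=\min\{B,1/2,2^{-1/m}A\}$. Since $\|g\|_k=1$, the three
assumptions hold. For all $x$,
\[
\gap(\kappa g,x)+\gap(-\kappa g,x)=\kappa\,(\max_\Dset g-\min_\Dset g).
\]
Take $\kappa=\min\{\kappa_0,\bar\sigma/(2\sqrt Q)\}$, assuming $\bar\sigma>0$. The
two laws of the answers in a round have KL divergence at most
$2Q\kappa^2/\bar\sigma^2\le1/2$, hence total variation distance at most $1/2$.
The round therefore costs at least $c\kappa$. In a round without queries the
same holds with $\kappa=\kappa_0$. The first round is always of this kind when
queries are restricted to past actions. \qed
\end{proof}

Thus the $\tilde\bigO(\sqrt T)$ bound in Theorem~1 of~\cite{MBS} cannot hold as
stated: at confidence level $1-1/T$ it would contradict
Proposition~\ref{prop:noise}. Also, Algorithm~1 of~\cite{MBS} receives the answers
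about $f_t$ after playing $x_t$, and a strong learner with $Q=0$ can simulate it.
Corollary~\ref{cor} with $m=\infty$ gives a valid replacement. If the answers
come first and $s>1/2$, regret $\sqrt T$ takes $(1+o(1))\ell^d/d!$ queries.

\section{Proofs of main theorems and additional results}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that the grid roughly preserves distances along the trajectory.
Put $\lambda=\theta\log T$. For large $T$ we have $L\le n$, $\lambda\ge C_dn$
and, by~\eqref{eq:stirling}, $\epsilon_n\le1/T$. Apply
Proposition~\ref{prop:ball} to each non-zero polynomial
$(f_t^{(n)}-f_\tau^{(n)})/g$. By the choice of $L$, each failure probability is at
most $T^{-3}$. With probability at least $1-1/T$, Lemma~\ref{lem:poly}(i)--(ii)
then gives
\begin{equation}\label{eq:embed}
\|f_t-f_\tau\|_\infty\le\Gamma\Big(\max_Z|f_t-f_\tau|+\frac1T\Big)
\quad\text{for all }t,\tau,
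\end{equation}
where $\Gamma=C^nT^\theta=T^{\theta+o(1)}$ and $\Gamma\ge1$.

Let $\omega$ be the largest absolute noise among all the expert's answers, so that
$\E\omega\le C\bar\sigma\sqrt{\log T}$. For $t>t_0$ define
\[
\rho_t=\max_{i\le M}\ \min\{\|f_t-f_\tau\|_\infty:\ t_0<\tau\le t,\ i_\tau=i\},
\]
where the minimum of the empty set is $2B$. Suppose that~\eqref{eq:embed} holds and
that none of these sets is empty. The round $\tau$ selected for index $i$ has
$|a_\tau-a_t|_\infty\le\rho_t+2\omega$, so
$\max_Z|f_\tau-f_t|\le\rho_t+4\omega$. Hence
$|\hat b_i-f_t(u_i)|\le\Gamma(\rho_t+5\omega+1/T)$, and
Lemma~\ref{lem:poly}(iii) yields
\begin{equation}\label{eq:inst}
\gap(f_t,x_t)\le4M\Gamma\,(\rho_t+5\omega+2/T).
\end{equation}
If one of the sets is empty, then $\rho_t=2B$ and~\eqref{eq:inst} is trivial.

It remains to sum the $\rho_t$. For $r>0$, split the rounds $t>t_0$ into at most
$N(r)$ groups, in each of which the rewards are within $2r$ of one another. The
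groups are not random. If $t$ is the $j$-th round of its group and $\rho_t>2r$,
then some index was not drawn in the first $j$ rounds of that group. This has
probability at most $M(1-1/M)^j$. Summing over $j$ and over the groups gives
$\E\,\#\{t:\rho_t>2r\}\le M^2N(r)$, so
\[
\E\sum_{t>t_0}\rho_t\le2M^2\int_0^BN(r)\,dr.
\]
The first $t_0$ rounds and the failure of~\eqref{eq:embed} cost at most
$2B(t_0+1)$ in expectation. Since $M$ and $t_0$ are $T^{o(1)}$, the regret bound
follows. The last claim follows from $N(r)\le\min\{T,1+(A/r)^m\}$ for finite $m$,
and from $N(r)\le T$ for $m=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof has two ingredients. A lemma shows that a small Gaussian perturbation
hides a function from exact queries, provided that the function agrees with a
small one at the queried points. We then build a short list of functions that
contains such a function for every choice of the queries.

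Let $V$ be a finite-dimensional space of functions on $\Dset$ with a Euclidean
norm $|\cdot|$, and let $\xi$ be a standard Gaussian vector in $V$. A
\emph{procedure} evaluates its input $f\in V$ exactly at adaptively chosen points
and returns a point $x$. Its transcript consists of its random seed, its queries
and their answers. When the $f_t$ are independent, one round of a strong learner
is a procedure, with the past and the expert's noise included in the seed.

Let $\Pi$ be the orthogonal projection whose kernel consists of the functions
vanishing at all queried points. For a procedure with input $\xi$ and at most $Q$
queries, we use the following classical fact~\cite{TWW}.
\begin{quote}
(G) The vector $\Pi\xi$ is a function of the transcript. Given the transcript,
$\xi-\Pi\xi$ is a standard Gaussian vector in $\ker\Pi$.
\end{quote}
This follows by induction. Given the transcript so far, the next point is fixed,
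and its answer reveals at most one more coordinate of the residual. In
particular, $\E|\Pi\xi|^2=\E\operatorname{rank}\Pi\le Q$.

\begin{lemma}\label{lem:hide}
Let $H\subset V$ be finite and $\gamma>0$. Suppose that for all
$z_1,\dots,z_Q,x\in\Dset$ there are $h\in H$ and $e\in V$ with
\begin{equation}\label{eq:hide}
|e|\le1,\qquad h(z_i)=e(z_i)\ \text{ for all }i,\qquad\gap(h,x)\ge\gamma.
\end{equation}
Put $\pi_0=\exp(-2\sqrt Q-2)/\#H$ and $S_0=\sqrt{\dim V}+\sqrt{2\log(2/\pi_0)}$.
Let $\bar\xi$ be $\xi$ conditioned on $|\xi|\le S_0$, and let $h$ be independent
and uniform in $H$. Consider a procedure that, on input $\bar\xi$, stops within
$Q$ queries with probability at least $3/4$. On input $h+\bar\xi$, its output
satisfies $\gap(h,x)\ge\gamma$ with probability at least $\pi_0/2$.
\end{lemma}

\begin{proof}
Gaussian concentration gives $\Prob(|\xi|>S_0)\le\pi_0/2\le1/4$. So on input $\xi$
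the procedure stops within $Q$ queries with probability at least $1/2$. Abort it
if it attempts a further query. Let $E$ be the event that, on input $\xi$, it is
not aborted and $|\Pi\xi|\le2\sqrt Q$. By Markov's inequality, $\Prob(E)\ge1/4$.

For fixed $h$, the law of $h+\xi$ has density
$\exp(\langle h,\xi\rangle-|h|^2/2)$ with respect to that of $\xi$. Taking the
conditional expectation and using (G), the likelihood ratio of the transcripts is
\[
\exp\big(\langle\Pi h,\Pi\xi\rangle-|\Pi h|^2/2\big).
\]
For each transcript in $E$, \eqref{eq:hide} provides $h\in H$ with
$\gap(h,x)\ge\gamma$ and $|\Pi h|=|\Pi e|\le1$. Its likelihood ratio is at least
$\exp(-2\sqrt Q-1/2)$. Therefore
\[
\frac1{\#H}\sum_{h\in H}\Prob_{h+\xi}\big(\gap(h,x)\ge\gamma\big)
\ge\frac{\exp(-2\sqrt Q-1/2)}{4\,\#H}\ge\pi_0.
\]
Conditioning on $|\xi|\le S_0$ lowers this by at most $\pi_0/2$. \qed
\end{proof}

{\bf The hard functions.} Put $Q'=16Q$, $\nu=\sqrt{Q^{1+1/d}\ell}$ and
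$\Lambda=\nu\log\log T$. We must prove a lower bound $Te^{-C\Lambda}$. The
assumption on $Q$ gives $Q^{1+1/d}\le\nu\le\ell$, and so $\Lambda\le\log T$.

Let $L$ now be the least integer with $M_L\ge Q'+2$. Then $L\le CQ^{1/d}$ and
$M_L\le CQ$. Put $j=2\lceil\nu/L\rceil$ and $n=jL\le C\nu$. For $p\in\Pol_L$ with
$|p|_1=1$, define
\[
h_p=g\,p^j/\sqrt{n!}\in V_n.
\]
By Lemma~\ref{lem:poly}(i), $\|h_p\|_k\le1$. Since $j$ is even and
$\|p\|_I\ge C^{-L}$,
\[
\max_\Dset h_p\ge C^{-n}/\sqrt{n!}\ge2\gamma,\qquad\gamma:=e^{-C_1\Lambda},
\]
for a constant $C_1$. Note that $\gamma\ge T^{-C_1}$. Put
$\delta=T^{-C_1-2-1/m}$ and $\rho=\delta^{1/j}$. Take a $\rho$-net of the unit
sphere of $(\Pol_L,|\cdot|_1)$, contained in the sphere and of size at most
$(3/\rho)^{M_L}$. Let $H$ consist of the $h_p$ for $p$ in this net. Then
\begin{equation}\label{eq:size}
\log\#H\le CQ\Big(1+\frac{\log T}{j}\Big)
\le CQ+C\,\frac{Q^{1+1/d}\log T}{\nu}\le C\Lambda.
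\end{equation}

We check~\eqref{eq:hide} for $Q'$ queries, in $V=V_n$ with $|v|=\|v\|_k/\delta$.
Given $z_1,\dots,z_{Q'},x$, a dimension count gives $p^*$ on the unit sphere
vanishing at all these points. Take $p$ in the net with $|p-p^*|_1\le\rho$. At
these points $h_p$ coincides with
\[
e=g\,(p-p^*)^j/\sqrt{n!},\qquad\text{and}\qquad\|e\|_k\le\rho^j=\delta.
\]
Thus $|e|\le1$ and $\gap(h_p,x)\ge2\gamma-\delta\ge\gamma$. Taking the $j$-th
power is what lets a net of the coarse mesh $\rho$ hide at the fine scale $\delta$.

In Lemma~\ref{lem:hide} we now have $\pi_0\ge e^{-C\Lambda}$ by~\eqref{eq:size},
and $S_0\le T$ for large $T$. Consequently
\begin{equation}\label{eq:dither}
\|\bar\xi\|_k\le T\delta\le\min\{\gamma/4,\ T^{-1/m}\}.
\end{equation}

{\bf The trajectory.} Let $f_t=\kappa(h_t+\bar\xi_t)$, independently over $t$.
Here $h_t$ is $0$ with probability $1/2$ and otherwise uniform in $H$, and
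\[
\kappa=\tfrac12\min\{A,B,\tfrac12\}\,(\#H+1)^{-1/m}\ge e^{-C\Lambda}.
\]
Since $\|f_t\|_k\le2\kappa$, Assumptions~\ref{as.1} and~\ref{as.2} hold, and
$N(r)=1$ for $r\ge2\kappa$. For $\kappa T^{-1/m}\le r<2\kappa$,
\eqref{eq:dither} gives $N(r)\le\#H+1\le(A/r)^m$. For $r<\kappa T^{-1/m}$ we have
$N(r)\le T\le(A/r)^m$. So Assumption~\ref{as.3} holds for every realization.

{\bf The regret.} Consider a strong learner that asks at most $QT$ queries in
expectation. In at least half of the rounds it asks at most $2Q$ in expectation,
hence at most $4Q$ in expectation given $h_t=0$. In such a round, given $h_t=0$,
it stops within $Q'$ queries with probability at least $3/4$. By
Lemma~\ref{lem:hide}, $\gap(h_t,x_t)\ge\gamma$ with probability at least
$\pi_0/4$. In that case $\gap(f_t,x_t)\ge\kappa\gamma/2$ by~\eqref{eq:dither}.
Altogether, $\E R_T\ge T\pi_0\kappa\gamma/16\ge Te^{-C\Lambda}$. \qed

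\subsection{Proof of Theorem~\ref{thm:exponent}}

Write $a_q=(d!\,q)^{1/d}/2$.

{\bf Upper bound.} For every fixed $\theta$, ReuseQ eventually respects the budget.
Theorem~\ref{thm:upper} thus gives $R_T^\star(Q)\le T^{1-\min\{1,s,1/m\}+o(1)}$.
If $q>0$, take any $0<a<a_q$ and $n=\lfloor2a\ell\rfloor$, so that $M_n\le Q$ for
large $T$. Play $u_1,\dots,u_{M_n}$ once. In each later round, query all these
points and maximize the interpolant. By Lemma~\ref{lem:poly}(iii)
and~\eqref{eq:stirling}, the expected regret is at most
\[
2BM_n+4TM_n(\epsilon_n+M_n\bar\sigma)=T^{1-\min\{1,s,a\}+o(1)}.
\]
The better of the two policies gives the claim as $a\to a_q$.

{\bf Lower bound.} Proposition~\ref{prop:noise} gives
$R_T^\star(Q)\ge T^{1-\min\{1,s\}-o(1)}$. It remains to show that
$R_T^\star(Q)\ge T^{1-a-o(1)}$ whenever $q<\infty$ and $a>\max\{1/m,a_q\}$. Choose
$a'$ strictly between these two numbers, and let $n=\lceil2a'\ell\rceil$ and
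$M=M_n$. There is a fixed $\eta>0$ with $Q+1\le(1-\eta)M$ for large $T$.

By the Kiefer--Wolfowitz theorem~\cite{KW}, there is a finitely supported
probability measure $\mu$ on $\Dset$ such that
\[
\|v\|_\infty^2\le|v|^2:=M\int v^2\,d\mu\qquad\text{for all }v\in V_n.
\]
Let $\xi$ be standard Gaussian in $(V_n,|\cdot|)$. Each $\xi(x)$ has variance at
most $1$. For $v=gp\in V_n$, apply Lemma~\ref{lem:poly}(iii) to $gp^n\in V_{n^2}$
and take $n$-th roots. This gives $\|v\|_\infty\le C\max_U|v|$ for a fixed set $U$
of $M_{n^2}$ points. Hence $S:=\E\|\xi\|_\infty\le C\sqrt{\log n}$.

Run a procedure with at most $Q$ queries on $\xi$, and count its output $x$ as one
more query. By (G), the $\mu$-average of the conditional variance of $\xi(\cdot)$
is $(\dim\ker\Pi)/M\ge\eta$. Choose $x'$ in the support of $\mu$, as a function of
the transcript, at which this variance is at least $\eta$. Given the transcript,
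$\xi(x')-\xi(x)$ is Gaussian with variance at least $\eta$. By Markov's
inequality, its conditional mean is at least $-4S$ with probability at least $1/2$.
So
\[
\Prob\big(\gap(\xi,x)\ge1\big)\ge
\pi_1:=\tfrac12\,\Prob\Big(\mathcal N(0,1)\ge\frac{4S+1}{\sqrt\eta}\Big)\ge n^{-C}.
\]
Let $\bar\xi$ be $\xi$ conditioned on $\|\xi\|_\infty\le2S/\pi_1$. This condition
fails with probability at most $\pi_1/2$. On input $\bar\xi$, the gap is therefore
at least $1$ with probability at least $\pi_1/2=T^{-o(1)}$.

Take $f_t=T^{-a}\bar\xi_t$, independently over $t$. For large $T$,
\[
\|f_t\|_\infty\le T^{-a+o(1)}\le\min\{\tfrac12,AT^{-1/m}\}.
\]
So Assumption~\ref{as.2} holds. Assumption~\ref{as.3} holds because $N(r)=1$ for
$r\ge AT^{-1/m}$ and $N(r)\le T$ otherwise. By Lemma~\ref{lem:poly}(i)
and~\eqref{eq:stirling}, $\|f_t\|_k\le T^{a'-a+o(1)}\le B$. The expected regret is
at least $T^{1-a}\pi_1/2$. \qed

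\subsection{Proof of Theorem~\ref{thm:noregret}}

{\bf The case $Q\le m$.} Let $V$ consist of the functions $gp$, where $p$ is a
polynomial of degree at most $Q+1$ in the first coordinate $x^{(1)}$ alone. Let
$V_0$ be the $Q$-dimensional subspace with $\deg p<Q$, and $V_1$ its orthogonal
complement in $(V,\|\cdot\|_k)$.

By equivalence of norms, $\|v\|_\infty\ge\gamma_0\|v\|_k$ on $V$ for some
$\gamma_0\in(0,1]$. Given $z_1,\dots,z_Q\in\Dset$ and $v=gp\in V$, replace $p$ by
its remainder modulo $\prod_i(x^{(1)}-z_i^{(1)})$. The result $\bar v\in V_0$
agrees with $v$ at the $z_i$. The remainder depends continuously on the $z_i$, so
$\|\bar v\|_k\le C_0\|v\|_k$ for a constant $C_0>0$.

Let $H$ be a $\rho$-net of the unit sphere of $(V,\|\cdot\|_k)$, contained in the
sphere, with $\#H\le(3/\rho)^{Q+2}$. Give $V$ the norm
\[
|v_0+v_1|^2=\big(\|v_0\|_k^2+T^{2/m}\|v_1\|_k^2\big)/(C_0\rho)^2,
\qquad v_0\in V_0,\ v_1\in V_1.
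\]
Given $z_1,\dots,z_Q,x$, some $h^*$ on the sphere vanishes at these points and,
after a change of sign, has $\max h^*\ge\gamma_0$. Take $h\in H$ within $\rho$ of
$h^*$, and $e=\overline{h-h^*}$. Then~\eqref{eq:hide} holds with
$\gamma=\gamma_0-2\rho$. In Lemma~\ref{lem:hide}, $\pi_0$ and $S_0$ do not depend
on $T$, and $S_0=\bigO(\sqrt{\log(1/\rho)})$ as $\rho\to0$. Fix $\rho$ with
$\rho+C_0\rho S_0\le\gamma_0/4$. Since $\|\bar\xi\|_k\le C_0\rho S_0$, every
procedure with $Q$ queries has $\gap(h+\bar\xi,x)\ge\gamma_0/2$ with probability at
least $\pi_0/2$.

Take $f_t=\kappa(h_t+\bar\xi_t)$ independently, with $h_t$ uniform in $H$ and
$\kappa=\frac13\min\{A,B,\frac12\}(\#H)^{-1/m}$. The expected regret is
$\Omega(T)$. As in the proof of Theorem~\ref{thm:lower}, only
Assumption~\ref{as.3} in the range $\kappa T^{-1/m}\le r<2\kappa$ needs an
argument. There, the $V_1$-component of $\kappa\bar\xi_t$ has RKHS norm at most
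$r/4$. The $V_0$-component lies in a $Q$-dimensional ball of radius $\kappa/4$,
which is covered by $(1+\kappa/r)^Q\le(3\kappa/r)^m$ balls of radius $r/2$. Hence
$N(r)\le\#H\,(3\kappa/r)^m\le(A/r)^m$.

\smallskip
{\bf The case $Q>m$.} We use the following statement, proved in
Appendix~\ref{app:few}.

\begin{proposition}\label{prop:few}
Let $Q>m$, and let $z_1,\dots,z_Q$ be independent and uniform in $I$. For every
$\varepsilon>0$ there is $\delta>0$ such that, for every $T$, every sequence
satisfying Assumptions~\ref{as.1} and~\ref{as.3}, and every $t$,
\[
\Prob\Big(\exists\tau:\ \|f_\tau-f_t\|_\infty>\varepsilon\ \text{ and }\
\max_i|f_\tau(z_i)-f_t(z_i)|\le\delta\Big)\le\varepsilon.
\]
\end{proposition}

Fix $\varepsilon$ and the corresponding $\delta$. Call round $t$ \emph{bad} if the
event in the proposition occurs. The rewards are $B$-Lipschitz, so there is a fixed
finite set $U$ that contains an $\varepsilon$-optimal point of each of them. Fix an
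integer $j\ge1$ with $\sigma\,\#U/\sqrt j\le\varepsilon$.

The policy plays $z_1,\dots,z_Q$ and then queries them in every round. It cuts
$\R^Q$ into boxes of side $\delta/2$ and assigns each round to the box containing
its answers. In the first $j\,\#U$ visits to a box, it plays each point of $U$
exactly $j$ times. In later visits it plays the point with the best average
observed reward.

With probability $1-o(1)$, every answer is accurate to $\delta/4$. Condition on the
$z_i$ and on such a realization of the expert's noise. This fixes the assignment of
rounds to boxes and leaves the bandit noise independent. The number of visited
boxes is bounded independently of $T$, so exploration costs $\bigO(1)$.

Consider a round $t$ that is not bad and comes after the exploration of its box. All
rewards in that box are within $\varepsilon$ of $f_t$. The largest error of the
averages, as estimates of $f_t$ on $U$, thus has expectation at most
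$2\varepsilon$. The round costs at most $5\varepsilon$ in expectation. The expected
number of bad rounds is at most $\varepsilon T$. Hence
$\limsup R_T^\star(Q)/T\le(5+2B)\varepsilon$, and $\varepsilon$ was arbitrary. \qed

\section{Conclusion}

For the squared exponential kernel, an exact expert who answers before the action,
and a trajectory of dimension $m$, the number of side queries has three
thresholds. No-regret starts at $\lfloor m\rfloor+1$ queries per round. Polynomial
rates start at order $\ell^{d/(d+1)}$. For $m>1$, exponents below $1-1/m$ need order
$\ell^d$, where reuse stops helping.

Our bounds do not determine the regret exponent when $Q$ is a fixed multiple of
$\ell^{d/(d+1)}$, nor the boundary case $\alpha=1/m$ of Corollary~\ref{cor}. The
results are asymptotic, and we have not optimized the constants.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

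Since $\Dset$ has interior points, the functions $g(x)x^\beta/\sqrt{\beta!}$,
$\beta\in\mathbb N^d$, form an orthonormal basis of the RKHS~\cite{SHS}.

(i) The basis gives $\|gp\|_k\le\sqrt{n!}\,|p|_1$, because $\beta!\le n!$ for
$|\beta|\le n$. As $c\le g\le1$ on $\Dset$, we have
$c\|p\|_I\le\|gp\|_\infty\le C^n|p|_1$. For the converse, expand $p$ in products of
Chebyshev polynomials on $I$. There are at most $(n+1)^d$ terms, with coefficients
at most $2^d\|p\|_I$. By the three-term recurrence, each product has
$|\cdot|_1$-norm at most $C^n$. So $|p|_1\le C^n\|p\|_I$.

(ii) Let $f^{(n)}$ be the orthogonal projection of $f$ on $V_n$. By Cauchy--Schwarz,
\[
|f(x)-f^{(n)}(x)|^2\le B^2e^{-|x|^2}\sum_{j>n}\frac{|x|^{2j}}{j!}
\le\frac{B^2|x|^{2n+2}}{(n+1)!}.
\]

(iii) Fix a basis of $V_n$ and choose $u_1,\dots,u_M$ to maximize the absolute value
of its evaluation determinant (Fekete points). By Cramer's rule, the Lagrange
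functions $\varphi_i$ are bounded by $1$. Comparing with $f^{(n)}$ gives
$\|f-\sum_ib_i\varphi_i\|_\infty\le\epsilon_n+M(\epsilon_n+\eta)$, and the gap is at
most twice this. \qed

\section{Proof of Proposition~\ref{prop:ball}}\label{app:ball}

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}: for a convex body
$K\subset\R^d$, a set $E\subset K$ of positive volume and $p\in\Pol_j$,
\begin{equation}\label{eq:remez}
\sup_K|p|\le\Big(\frac{4d\operatorname{vol}K}{\operatorname{vol}E}\Big)^j\sup_E|p|.
\end{equation}
The principle that a polynomial has small growth on most small cubes is due to
Donnelly and Fefferman~\cite{DF}, and passing from many lines to all lines is in the
spirit of~\cite{SW}. We prove the version that we need. We start with a form of
Cartan's minimum modulus estimate~\cite{Lev}.

\begin{lemma}\label{lem:cartan}
Let $\phi$ be a polynomial in one complex variable with $\phi(0)=1$ and
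$|\phi|\le e^{2\nu}$ on $\{|\zeta|\le4\}$, where $\nu>0$. Then
$\int_0^1|\phi(t)|^{-1/(8\nu)}dt\le9$.
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_J$ be the zeros of $\phi$ in $\{|\zeta|<2\}$. Jensen's
formula gives $J\le2\nu/\log2\le4\nu$. Write
\[
\phi(\zeta)=\psi(\zeta)\prod_{j\le J}\frac{2(\zeta-\zeta_j)}{4-\bar\zeta_j\zeta}.
\]
On $\{|\zeta|<2\}$ the function $\psi$ has no zeros and $|\psi|\le e^{2\nu}$.
Moreover $|\psi(0)|\ge1$. Harnack's inequality for $2\nu-\log|\psi|$ gives
$|\psi|\ge e^{-4\nu}$ on the unit disc. So
$|\phi(t)|\ge e^{-4\nu}\prod_j(|t-\zeta_j|/3)$ on $[0,1]$, and each factor is at
most $1$. If $J=0$ we are done. Otherwise
\[
|\phi(t)|^{-1/(8\nu)}\le e^{1/2}\prod_{j\le J}\big(3/|t-\zeta_j|\big)^{1/(2J)}.
\]
Since $\int_0^1|t-\zeta|^{-1/2}dt\le2\sqrt2$ for all $\zeta$, H\"older's inequality
bounds the integral by $2\sqrt{6e}<9$. \qed
\end{proof}

Rescale so that $I=[0,1]^d$ and $\|p\|_I=1$. Put $r=64d/L$ and $\nu=16\pi dnr$, so
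that $\nu=1024\pi d^2n/L\ge1$. When $p(x)\ne0$, define
\[
G_x(w)=\frac{p(x+w)\,p(x-w)}{p(x)^2},\qquad
\Psi(x,w)=\log\max_{\zeta\in\mathbb C,\,|\zeta|\le1}|G_x(\zeta w)|\ge0.
\]

{\bf Half of the points are good.} Fix $w\in[-r,r]^d\setminus\{0\}$. On almost every
line $x=x_0+t\,w/|w|$, the polynomial $p$ is not identically zero and has at most $n$
complex roots $t_j$. On such a line,
\[
G_x(\zeta w)=\prod_j\Big(1-\frac{\zeta^2|w|^2}{(t-t_j)^2}\Big),\qquad
\Psi(x,w)\le\sum_j\log\Big(1+\frac{|w|^2}{(t-\operatorname{Re}t_j)^2}\Big).
\]
Each summand has integral $2\pi|w|$ over $t\in\R$. The projection of $I$ on $w^\perp$
has volume at most $\sqrt d$, and $|w|\le r\sqrt d$. Hence
\[
\int_I\Psi(x,w)\,dx\le2\pi dnr=\nu/8.
\]
Call $x\in I$ \emph{good} if $|p(x)|\ge(16d)^{-n}$ and the average of $\Psi(x,\cdot)$
over $[-r,r]^d$ is at most $\nu/2$. The first condition fails on a set of volume at
most $1/4$, by~\eqref{eq:remez}. So does the second, by Markov's inequality.
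Therefore at least $L^d/2$ of the small cubes contain a good point.

{\bf Growth near a good point.} Let $x$ be good, and write $G_x=\sum_jG_{x,j}$ as a
sum of homogeneous polynomials of degree $j$. On at least half of $[-r,r]^d$ we have
$\Psi(x,w)\le\nu$. There, Cauchy's estimate gives $|G_{x,j}(w)|\le e^\nu$ for all $j$.
By~\eqref{eq:remez}, $|G_{x,j}|\le(8d)^je^\nu$ on all of $[-r,r]^d$. By homogeneity,
$|G_{x,j}|\le8^{-j}e^\nu$ on $K:=[-1/L,1/L]^d$. Hence
\[
|G_x(\zeta v)|\le2e^\nu\le e^{2\nu}\qquad\text{for }v\in K,\ |\zeta|\le4.
\]
A uniform point of $K$ can be written $w=tv$, where $v\in\partial K$ and $t\in[0,1]$
are independent and $t$ has density $d\,t^{d-1}\le d$. Applying
Lemma~\ref{lem:cartan} to $\zeta\mapsto G_x(\zeta v)$, we obtain
\begin{equation}\label{eq:moment}
\E\,|G_x(w)|^{-1/(8\nu)}\le9d.
\end{equation}

{\bf The small-ball bound.} Let $z=x+w$ be the grid point in a small cube containing
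the good point $x$. This cube lies in $x+K$ and fills a fraction $2^{-d}$ of it. Since
$x-w\in[-1,2]^d$, \eqref{eq:remez} gives $|p(x-w)|\le(4d\,3^d)^n$. If
$|p(z)|\le e^{-\lambda}$, then
\[
|G_x(w)|\le e^{-\lambda}(4d\,3^d)^n(16d)^{2n}\le e^{-\lambda/2},
\]
provided $C_d$ is large enough. By~\eqref{eq:moment} and Markov's inequality,
\[
\Prob\big(|p(z)|\le e^{-\lambda}\big)\le9d\,2^de^{-\lambda/(16\nu)}
\le e^{-\lambda/(32\nu)}.
\]
The last step holds for large $C_d$, because $\lambda/\nu\ge C_d/(1024\pi d^2)$. The
grid points are independent. Multiplying over at least $L^d/2$ cubes gives the bound
$\exp(-\lambda L^d/(64\nu))=\exp(-c_d\lambda L^{d+1}/n)$. \qed

\section{Proof of Proposition~\ref{prop:few}}\label{app:few}

As in the study of nodal values in~\cite{FR,KR}, we use that a zero of finite order is
a simple zero of some derivative. A pigeonhole argument over scales makes this uniform
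over trajectories. Fix $t$ and let $F=\{f_\tau-f_t:\tau\le T\}$. No constant below
depends on $T$, $t$ or the sequence.

{\bf Some derivative is large.} If $\|h\|_k\le2B$, the reproducing property bounds
every $j$-th derivative of $h$ along a unit vector by
$2B\sqrt{(2j-1)!!}\le2B\sqrt{2^jj!}$. So the partial derivatives of each order are
uniformly bounded, and the Taylor series of $h$ at any $x\in I$ converges on $\Dset$,
uniformly in $h$ and $x$. Consequently there are $n\ge1$ and $\eta_0\in(0,1]$ such that
\begin{equation}\label{eq:order}
h\in F,\ \|h\|_\infty>\varepsilon\quad\Longrightarrow\quad
\max_{|\beta|\le n}|\partial^\beta h(x)|>\eta_0\ \text{ for all }x\in I.
\end{equation}

{\bf Nets in $C^n(I)$.} Choose $n'>n$ with $m':=m/(1-n/n')<Q$. The interpolation
inequality~\cite{Nir} states that
\[
\|h\|_{C^n(I)}\le C\,\|h\|_{C^0(I)}^{1-n/n'}\,\|h\|_{C^{n'}(I)}^{n/n'}.
\]
Apply it to differences of rewards and use Assumption~\ref{as.3}. For every
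$\eta\in(0,1]$, the set $F$ then contains an $\eta$-net for the $C^n(I)$ norm with at
most $C\eta^{-m'}$ elements.

{\bf Near-simple zeros are rare.} For $h\in F$ and $0<\eta'<\eta\le1$, let
$E(h,\eta,\eta')$ be the set of $x\in I$ such that, for some $|\beta|<n$ and some
coordinate $l$,
\[
|\partial^\beta h(x)|\le2\eta'\quad\text{and}\quad
|\partial_l\partial^\beta h(x)|\ge\eta/2.
\]
Fix $\beta$ and $l$. Cut each segment of $I$ in direction $l$ into at most $C/\eta$
intervals on which $\partial_l\partial^\beta h$ varies by at most $\eta/4$. On an
interval containing a point as above, $\partial^\beta h$ is monotone with slope at
least $\eta/4$ in absolute value. There, $|\partial^\beta h|\le2\eta'$ on a length at
most $16\eta'/\eta$. By Fubini's theorem,
\begin{equation}\label{eq:rare}
\Prob\big(z_1\in E(h,\eta,\eta')\big)\le C\eta'/\eta^2.
\end{equation}

{\bf Choice of scales.} Let $J=QM_n+1$. Since $Q>m'$, we can choose positive numbers
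$\eta_1,\dots,\eta_J$ successively so that $\eta_{j+1}\le\eta_j/2$ and
\begin{equation}\label{eq:scales}
C\eta_{j+1}^{-m'}\,\big(C\eta_{j+1}/\eta_j^2\big)^Q\le\varepsilon/J,\qquad0\le j<J,
\end{equation}
where $C$ is the larger of the constants in the two previous steps. Put
$\delta=\eta_J$.

Suppose that $h\in F$ has $\|h\|_\infty>\varepsilon$ and $\max_i|h(z_i)|\le\delta$.
There are $J-1$ numbers $|\partial^\beta h(z_i)|$ with $|\beta|\le n$ and $i\le Q$, so
one of the $J$ intervals $(\eta_{j+1},\eta_j]$ contains none of them. At each $z_i$ we
have $|h(z_i)|\le\eta_{j+1}$, while by~\eqref{eq:order} some derivative exceeds $\eta_j$
in absolute value. Differentiating one coordinate at a time, we find $|\beta|<n$ and
$l$, depending on $i$, with
\[
|\partial^\beta h(z_i)|\le\eta_{j+1}\quad\text{and}\quad
|\partial_l\partial^\beta h(z_i)|>\eta_j.
\]
Let $\tilde h$ be an element of the $\eta_{j+1}$-net closest to $h$. Then all the $z_i$
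lie in $E(\tilde h,\eta_j,\eta_{j+1})$. By independence, \eqref{eq:rare}
and~\eqref{eq:scales}, a union bound over $j$ and $\tilde h$ shows that this has
probability at most $\varepsilon$. \qed

\end{document}
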